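# Dead Reckoning and Velocity Locking in Dead-Band Remote Estimation of an Asymmetric Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with limited energy reports an integer-valued random walk to a remote estimator. If the steps are even and unimodal, the estimator should keep the last value it received. We ask how the estimate should move during silence when the steps are not even. We assume a strictly log-concave step distribution with finite support, and optimize over all deterministic strategies in two problems. The first minimizes a discounted sum of communication and distortion costs, for an explicit range of prices. The second maximizes the time for which a sensor with scarce harvested energy and unlimited storage keeps the error within a tolerance. In both, the optimal sensor uses a dead band of some radius $k\ge1$. We prove that there is a velocity $\alpha$ such that every optimal estimate stays within $k$ of the line of slope $\alpha$ through the last received sample. This velocity is generally not the drift of the source. Under exponential tilting of the steps, it varies continuously, has a plateau at every rational value in its range, and is locally constant on a dense open set. If errors inside the band cost nothing, the complement of that set has Hausdorff dimension zero.

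## I. Introduction

A sensor that must save energy is silent most of the time. During the silence, the estimator has to extrapolate from the last packet. The sensor knows the extrapolation and transmits when it has become poor, so the choice of extrapolation determines how much energy is spent.

Nayyar, Başar, Teneketzis and Veeravalli [1] solved this joint design problem for an energy harvesting sensor that observes a random walk on $\mathbb Z$. Their optimal estimate stands still between packets. Their argument allows the estimator's beliefs to be only *almost* symmetric, but it needs the steps of the walk to be exactly even. This excludes a counter that advances with probability $p\le 1/2$, although its steps are almost symmetric and unimodal in their sense. On the real line, a drift added to symmetric noise can be subtracted. On the integers, a fractional drift cannot. We therefore ask: *when the steps are not even, how fast should the estimate move during silence?*

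We answer this for strictly log-concave steps with finite support, in two problems where the optimal sensor turns out to use a dead band. One has a transmission price in a stated range, and the other has a scarce harvest and unlimited storage.

- All optimal estimators follow one straight line, up to the radius of the band (Theorem 1).
- The integer rounding of a line of this slope is exactly optimal in steady state (Theorem 2).
- As the steps are tilted, the slope locks onto every rational value it passes (Theorem 3).

In particular, a small drift is not followed at all, however long the silence lasts. For uncountably many other drifts, no finite automaton produces the increments of an optimal estimate.

The structural results of [1], and the related results in [2]–[4], rely on symmetric unimodal noise. Outside that class, [5] gives an iterative algorithm, [6] exhibits multiple local optima, and [7] learns the estimator numerically. Silence sets for a single log-concave variable are studied in [8]. We know of no earlier description of the globally optimal estimate over long silences for asymmetric walks.

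The closest precedents for locking concern other problems. Digital lines maximize the growth rate of products of certain pairs of $2\times2$ matrices [9], [10]. Morris and Sidorov [11] showed that their slope has a plateau at every interior rational and is irrational only on a set of dimension zero. Theorem 3 is modelled on their statement. Up to scaling and conjugation, the pair in [10] gives the belief updates for Bernoulli steps and a two-point band. Dance and Silander [12] found digital lines in the scheduling of a scalar Kalman filter. In these works the projective state is one-dimensional. Here the normalized belief has dimension $2k$, for any $k\ge1$.

The difficulty is that the estimate also decides what the next silence will mean. Moving it upward keeps high source values in the belief and discards low ones, which changes every later decision. Without symmetry, majorization no longer identifies a best belief. We show instead that optimal decisions are monotone in the likelihood ratio order. The use of this order in partially observed control is classical [13]. What makes it work here is an inequality for the value function, which says that the two tails of a belief are substitutes.

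### A. Notation

Let $\mathcal M$ be the set of nonnegative, finitely supported functions on $\mathbb Z$. We write $\delta_x$ for a unit mass at $x$, $\pi_A=\pi\mathbb 1_A$, and $\langle\pi,f\rangle=\sum_x\pi(x)f(x)$. For intervals of integers, $I\le I'$ means $\min I\le\min I'$ and $\max I\le\max I'$. The *window* around $a$ is $W(a)=\{a-k,\dots,a+k\}$, and $w=2k+1$. The constants $C<\infty$ and $\kappa\in(0,1)$ may change from line to line.

### B. Organization

Section II states the two problems, and Section III reduces them to one dynamic program. Section IV establishes the velocity, and Section V studies its dependence on the source. Sections VI and VII give special cases and conclusions. The longer proofs are in Appendices A to F.

## II. Problem Formulation

### A. The System Model

The source is $X_0=0$, $X_{t+1}=X_t+Z_t$, where the $Z_t$ are i.i.d. with distribution $\mu$. We assume throughout:

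**(A1)** The support of $\mu$ is a finite interval of $\mathbb Z$ with at least two points, and $\mu(z)^2>\mu(z-1)\mu(z+1)$ on it.

Subtracting an integer multiple of $t$ from the source and the estimate, we take the support to be $\{0,\dots,d\}$.

At each time $t\ge1$, the sensor transmits ($U_t=1$) or is silent ($U_t=0$). When it runs on harvested energy, its energy level satisfies
$$E_1=e+N_0,\qquad E_{t+1}=E_t-U_t+N_t,\qquad U_t\le E_t .$$
Here $e\ge0$ is an integer, and the $N_t$ are i.i.d. nonnegative integers with mean $\nu$, independent of the source. The message $Y_t$ is $(X_t,E_t)$ if $U_t=1$, and is blank otherwise. In the problem without a battery, $E_t$ is omitted.

### B. Decision Strategies

A strategy pair consists of arbitrary functions $U_t=f_t(X_{1:t},E_{1:t},Y_{1:t-1})$ and $\hat X_t=g_t(Y_{1:t})\in\mathbb Z$.

Suppose that the value $x$ is received at time $t_0$, with time $0$ counted as a reception. Let $x+a_t$ be the estimate at time $t_0+t$ if nothing more arrives. We call $a=(a_t)_{t\ge1}$ the *silence path*. It may depend on all earlier messages. The *dead-band rule* transmits at the first $t$ with $|X_{t_0+t}-x-a_t|>k$, provided energy is available. Put
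$$\tau(a)=\min\{t\ge1: X_t\notin W(a_t)\},\qquad m^*=\sup_a\mathbb E\,\tau(a).$$

### C. The Optimization Problems

**Problem 1.** There is no battery. Given $c>0$, $\beta\in(0,1)$ and a distortion function $\rho$, minimize
$$J=\mathbb E\sum_{t\ge1}\beta^t\big(cU_t+\rho(X_t-\hat X_t)\big).$$

This is a discounted version of the case without an energy constraint in [1]. For this problem we assume:

**(A2)** The function $\rho$ is even and nondecreasing in $|x|$, with $\rho(0)=0$. For some integer $k\ge1$, we have $\rho(k)<(1-\beta)c$ and $c<\rho(k+1)$.

The tolerance distortion $\mathbb 1\{|x|>k\}$ satisfies (A2) for all $c,\beta\in(0,1)$. The power distortions $|x|^q$ of [1] satisfy it when $k^q/(1-\beta)<c<(k+1)^q$. An example is squared error with $\beta=1/2$ and $2<c<4$.

**Problem 2.** The sensor runs on harvested energy. Given an integer $k\ge1$, maximize $\mathbb E\,T$, where $T=\min\{t\ge1:|X_t-\hat X_t|>k\}$.

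For this problem we assume that the harvest is scarce:

**(A3)** $\nu m^*<1$.

Statements about strategies in Problem 2 refer to times up to $T$.

**Discussion of the Approach.** As in [1] and [2], we look at the problem from the estimator's side. As in [1], we then find a property that the dynamic program preserves. It lets us compare the belief after a silence with the point masses at the two ends of its support. A point mass is the belief just after a packet, so this compares an optimal path with its own translates, and a velocity follows by subadditivity.

## III. Preliminary Results

### A. An Equivalent Problem

Let $\beta\in(0,1]$. Let $r$ be even, nonincreasing in $|x|$, positive on $W(0)$ and zero elsewhere. We call $(\mu,r,\beta)$ the *data*, with $d$ and $k$ held fixed. Write $r_a=r(\cdot-a)$ and $P\theta=\theta*\mu$.

For $\pi\in\mathcal M$ and a path $a$, define the unnormalized beliefs
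$$\pi_1=\pi,\qquad \theta_t=(\pi_t)_{W(a_t)},\qquad \pi_{t+1}=P\theta_t .$$
The support $I_t$ of $\theta_t$ is the *silence set*. Let
$$V(\pi)=\sup_a\sum_{t\ge1}\beta^{t-1}\langle\pi_t,r_{a_t}\rangle. \tag{1}$$
A path is *optimal from* $\theta_0$ if it attains $V(P\theta_0)$.

**Problem 3.** Find the paths that are optimal from $\delta_0$.

**Lemma 1.** The function $V$ is nondecreasing, positively homogeneous, subadditive and translation invariant. For $\pi$ supported in a fixed finite set, it is jointly continuous in $\pi$ and the data. It satisfies
$$V(\pi)=\max_{a\in\mathbb Z}Q(\pi,a),\qquad Q(\pi,a)=\langle\pi,r_a\rangle+\beta V(P\pi_{W(a)}). \tag{2}$$
For $\pi\ne0$, let $\mathcal A(\pi)$ be the set of maximizers. A path is optimal if and only if $a_t\in\mathcal A(\pi_t)$ for all $t$. An optimal window meets the support of $\pi$. If the support is an interval with at least two points, the window contains at least two of them.

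*Proof.* A sum of $w$ steps takes more than $w$ values, so its probability of lying in any given window is bounded away from one. Thus the mass of $\theta_t$ is at most $C\kappa^t$ times that of $\pi$, uniformly in the path and locally uniformly in $\mu$.

Let $V_n$ be the value of (1) truncated to $n$ terms. On a fixed finite support, $V_n$ is a maximum of finitely many nonnegative linear functions, and $V_n\to V$ locally uniformly. This gives the listed properties, equation (2) and the optimality criterion.

A window that misses the support earns zero. If a window meets a longer interval in a single point, moving it one step toward the interval keeps that point, does not lower its reward, and adds another point. This strictly increases $Q$. ∎

By joint continuity, limits of optimal estimates and of optimal paths are optimal.

**Lemma 2.** In Problems 1 and 2, optimal pairs exist. Almost surely, every optimal pair uses the dead-band rule, and each of its silence paths solves Problem 3 with the following data.

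1. In Problem 1, $r=\gamma-\rho$ on $W(0)$, where $\gamma=(1-\beta)(c+J^*)$ and $J^*=\inf J$. The number $\gamma$ is continuous in $\mu$.
2. In Problem 2, $r=1$ on $W(0)$ and $\beta=1$.

*Proof.* 1) Let $\sigma$ be the first transmission time of a pair, and let $a$ be its first silence path. Given $X_{1:\sigma}$, the continuation is a strategy pair for a translate of the same problem. Since $\beta^\sigma=\beta-(1-\beta)\sum_{1\le t<\sigma}\beta^t$,
$$J\ge\beta(c+J^*)-\Gamma(a,\sigma),\qquad \Gamma(a,\sigma)=\mathbb E\sum_{1\le t<\sigma}\beta^t\big(\gamma-\rho(X_t-a_t)\big).$$
Nearly optimal continuations bring this arbitrarily close to equality. Hence $\sup\Gamma=\beta(c+J^*)-J^*=c-\gamma$.

Before $\tau(a)$ every summand is positive, because $\gamma\ge(1-\beta)c>\rho(k)$. On $\{\sigma>\tau(a)\}$, the summands from $\tau(a)$ onward have total conditional mean at most
$$\beta^{\tau(a)}\big(\gamma-\rho(k+1)+\sup\Gamma\big)=\beta^{\tau(a)}\big(c-\rho(k+1)\big)<0 .$$
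So $\sigma=\tau(a)$ is the unique best choice, and $\Gamma(a,\tau(a))$ is $\beta$ times the objective of Problem 3.

Repeating a solution of Problem 3 after every packet gives a finite cost with $J-J^*=\mathbb E[\beta^{\tau(a)}](J-J^*)$, so $J=J^*$. For any optimal pair, all the inequalities above are tight, and the continuation is again optimal almost surely. Finally, dead-band pairs that output each received value pay at most $c$ per slot. Their discounted costs are therefore equicontinuous in $\mu$, and $J^*$ is continuous.

2) The transmissions before $T$ divide $[0,T]$ into $K$ cycles. Given the past, each cycle ends no later than the first exit from its windows, so its conditional mean length is at most $m^*$. Energy balance gives $K\le e+1+\sum_{0\le t<T}N_t$. By Wald's identity,
$$\mathbb ET\le m^*\,\mathbb EK\le m^*(e+1+\nu\,\mathbb ET).$$
Applied first to $\min(T,n)$, the same argument and (A3) show that $\mathbb ET$ is finite. Hence $\mathbb ET\le(e+1)m^*/(1-\nu m^*)$.

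Equality holds exactly when, almost surely, each cycle lasts until the exit time of a path attaining $m^*$ and the battery is empty at $T$. The dead-band rule with such a path achieves this. The objective of Problem 3 equals $\mathbb E\tau(a)-1$, which completes the proof. ∎

## IV. Characterizing Optimal Strategies

### A. Definitions

**Definition 1.** For $\theta,\theta'\in\mathcal M$, put
$$[\theta,\theta'](x,y)=\theta(x)\theta'(y)-\theta(y)\theta'(x).$$
The likelihood ratio order $\theta\preceq\theta'$ means that this quantity is nonnegative whenever $x<y$.

If the supports $S,S'$ are nonempty intervals, this says that $S\le S'$ and $\theta'/\theta$ is nondecreasing on $S\cap S'$. For such functions, we write $\theta\prec\theta'$ if in addition $\min S<\max S'$ and the ratio is strictly increasing on $S\cap S'$. In that case,
$$[\theta,\theta'](x,y)>0\quad\text{whenever }x<y,\ x\in S,\ y\in S'. \tag{3}$$

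**Definition 2 (Property S).** A function $G:\mathcal M\to\mathbb R$ has Property S if
$$G(\lambda+\eta+\xi)+G(\eta)\le G(\lambda+\eta)+G(\eta+\xi)$$
whenever $\lambda\preceq\eta$, $\eta\preceq\xi$ and $\lambda\preceq\xi$.

Thus adding mass on the low side of a belief makes mass on the high side less valuable.

### B. Analysis

**Lemma 3.**

1. The map $P$ preserves $\preceq$ and $\prec$.
2. Restriction to intervals $I\le I'$ preserves $\preceq$. It preserves $\prec$ if each interval lies in the corresponding support and has at least two points.
3. For functions with nonempty interval supports, $\theta\preceq\theta'\prec\theta''$ or $\theta\prec\theta'\preceq\theta''$ implies $\theta\prec\theta''$.

*Proof.* See Appendix B. ∎

**Claim 1.** The value function $V$ has Property S.

*Proof.* See Appendix C. ∎

Claim 1 yields a comparison that holds however ties are broken.

**Lemma 4.** Let $\pi\prec\pi'$ have supports $S,S'$, and let $a\in\mathcal A(\pi)$ and $a'\in\mathcal A(\pi')$.

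1. $W(a)\cap S\le W(a')\cap S'$.
2. If $a'<j\le a$ for an integer $j$, then $j+k\notin S$ and $j-1-k\notin S'$.

*Proof.* See Appendix D. ∎

**Theorem 1.** For any data satisfying (A1), there is a number $\alpha\in(0,d)$ such that every solution of Problem 3 satisfies
$$\min I_t\le\alpha t\le\max I_t,\qquad\text{and hence}\qquad |a_t-\alpha t|\le k,\qquad t\ge1. \tag{4}$$
The velocity $\alpha$ is continuous in the data.

Consequently, in Problem 1 under (A1) and (A2), and in Problem 2 under (A1) and (A3), almost surely every silence path of every optimal pair satisfies (4). In Problem 2, $\alpha$ does not depend on the initial energy or on the harvest distribution.

*Proof.* Suppose $\theta_0\prec\theta_0'$, and take any optimal path from each. By Lemmas 1, 3 and 4 and induction, $I_t\le I_t'$ and $\theta_t\prec\theta_t'$ for all $t\ge1$.

Now take two solutions of Problem 3, with silence sets $[\ell_t,u_t]$ and $[\ell'_t,u'_t]$. Let $\theta_n$ be the belief of the first at a time $n\ge1$. Since $\ell_n<u_n$,
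$$\delta_{\ell_n}\prec\theta_n\prec\delta_{u_n}.$$
The rest of the first path is optimal from $\theta_n$, and translates of the second are optimal from the two point masses. Therefore
$$\ell_{n+t}\ge\ell_n+\ell'_t,\qquad u_{n+t}\le u_n+u'_t . \tag{5}$$

Taking the two solutions equal shows that $\ell$ is superadditive and $u$ is subadditive. As $0\le u_t-\ell_t\le2k$, the ratios $\ell_t/t$ and $u_t/t$ have a common limit $\alpha$. For an arbitrary second solution, iterating (5) gives $\ell_{1+nt}\ge\ell_1+n\ell'_t$, so $\ell'_t\le\alpha t$. Similarly $u'_t\ge\alpha t$. This proves (4) with one $\alpha\in[0,d]$ for all solutions. The values $0$ and $d$ are excluded in Appendix D.

Along a convergent sequence of data, pass to a subsequence on which the velocities converge and optimal paths converge pointwise. The limit path is optimal, and it stays within $k$ of the line with the limit slope. This proves continuity. The remaining statements follow from Lemma 2. ∎

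### C. Optimal Steady States

A *digital line* of slope $v\in(0,d)$ is a sequence $b_t=\lfloor vt+\phi\rfloor$ or $b_t=\lceil vt+\phi\rceil-1$, with $t\in\mathbb Z$.

**Lemma 5.** Start from $\mathbb 1_{W(b_{-n})}$ at time $-n$ and follow a digital line $b$. As $n\to\infty$, the normalized belief at time $t$ converges to a limit $\theta^b_t$ with support $W(b_t)$. The limit is continuous in $\mu$ and has the following properties.

1. Its entries on $W(b_t)$ are bounded below. If two lines agree on $[t-n,t]$, their limits at time $t$ differ by at most $C\kappa^n$. Both bounds are uniform over slopes in a compact subset of $(0,d)$.
2. If $b\le b'$ up to time $t$, then $\theta^b_t\preceq\theta_t^{b'}$.
3. If $b\le b'\le b+1$, and the lines differ infinitely often before time $t$, then $\theta_t^b\prec\theta_t^{b'}$.

*Proof.* See Appendix E. ∎

Let $\pi_v^+$ and $\pi_v^-$ be the predicted beliefs $P\theta^b_{-1}$ for $b_t=\lfloor vt\rfloor$ and $b_t=\lceil vt\rceil-1$, respectively. In both cases $-d\le b_{-1}\le-1$, so the support contains $W(-1)\cup W(0)$.

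Call $\pi$ *high* if $\max\mathcal A(\pi)\ge0$, and *low* if $\min\mathcal A(\pi)\le-1$. Every nonzero $\pi$ has at least one of these properties, and both properties pass to limits. The next lemma compares $\alpha$ with $v$ through a single decision.

**Lemma 6.** Let $v\in(0,d)$.

1. If $\pi_v^+$ is high, then $\alpha\ge v$.
2. If $\pi_v^-$ is low, then $\alpha\le v$.
3. If $v$ is rational, it is impossible that $\pi_v^-$ is high and $\pi_v^+$ is low.

*Proof.* 1) Let $b_t=\lfloor vt\rfloor$. Let $\theta'_t$ be the beliefs along an optimal path from $\theta_0'=\delta_k$, so that $\theta_0^b\prec\theta'_0$.

Suppose that $\theta^b_{t-1}\prec\theta'_{t-1}$, and let $\pi$ be $\pi_v^+$ translated by $b_t$. Since $b_t+b_j\le b_{t+j}$ for all $j$, Lemmas 5 and 3 give
$$\pi\preceq P\theta^b_{t-1}\prec P\theta'_{t-1}.$$
The belief $\pi$ has an optimal estimate at least $b_t$, and its support contains $W(b_t)$. By Lemma 4, $I'_t\ge W(b_t)$. Thus $\theta^b_t\prec\theta_t'$. By induction this holds for all $t$, and $\alpha\ge v$.

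2) Use $b_t=\lceil vt\rceil-1$, for which $b_{t+j}\le b_t+b_j+1$. Start from $\delta_{-k-1}$ and reverse the inequalities above.

3) Lemmas 5 and 3 give $\pi_v^-\prec\pi_v^+$. Apply part 2 of Lemma 4 with $j=0$. ∎

**Theorem 2.** Assume (A1), and let $b$ be any digital line of slope $\alpha$. Then $b_t\in\mathcal A(P\theta^b_{t-1})$ for every $t\in\mathbb Z$. Thus following $b$ is optimal from each of its steady-state beliefs.

*Proof.* For $v>\alpha$, Lemma 6 shows that $\pi_v^+$ is not high, so it is low. As $v\downarrow\alpha$, we have $\lfloor vt\rfloor\to\lceil\alpha t\rceil-1$ for each $t<0$. By Lemma 5, $\pi_v^+\to\pi_\alpha^-$, so $\pi_\alpha^-$ is low. Letting $v\uparrow\alpha$ shows in the same way that $\pi_\alpha^+$ is high.

Consider first $b_t=\lfloor\alpha t+\phi\rfloor$. By translation, it suffices to prove $0\in\mathcal A(\pi)$ for $0\le\phi<1$, where $\pi=P\theta^b_{-1}$. Let $\tilde\pi$ be $\pi_\alpha^-$ translated by $1$. Since $\lfloor\alpha t\rfloor\le b_t\le\lceil\alpha t\rceil$,
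$$\pi_\alpha^+\preceq\pi\preceq\tilde\pi,\qquad \max\mathcal A(\pi_\alpha^+)\ge0\ge\min\mathcal A(\tilde\pi).$$
On $t<0$, the line $b$ either coincides with a bounding line or differs from it infinitely often. So each of the two relations is either an equality or strict.

If the first relation is strict, Lemma 4 with $j=0$ gives $\min\mathcal A(\pi)\ge0$. If the second is strict, Lemma 4 with $j=1$ gives $\max\mathcal A(\pi)\le0$. Hence $0\in\mathcal A(\pi)$ whenever at least one is strict.

If both are equalities, $\alpha$ is an integer. Then $0\notin\mathcal A(\pi)$ would make $\pi_\alpha^+$ low and $\pi_\alpha^-$ high, contrary to Lemma 6.

Lines defined with ceilings are pointwise limits of lines defined with floors, so they are covered as well. ∎

## V. Dependence on the Drift

**Lemma 7.** Let $v\in(0,d)$ be rational. No choice of data is a limit both of data with $\alpha<v$ and of data with $\alpha>v$.

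*Proof.* If $\alpha<v$, then $\pi_v^+$ is low. If $\alpha>v$, then $\pi_v^-$ is high. A common limit would have both properties, contrary to part 3 of Lemma 6. ∎

We vary the drift by exponential tilting:
$$\mu_s(z)=\frac{\mu(z)s^z}{\sum_y\mu(y)s^y},\qquad s>0 .$$
Each $\mu_s$ satisfies (A1), and its mean increases strictly from $0$ to $d$. Let $\alpha(s)$ be the velocity for $\mu_s$, with the data given by either part of Lemma 2. In Problem 2, it describes the optimal strategies for those $s$ at which (A3) holds. Let $\mathcal K$ be the set of $s$ at which $\alpha$ is not locally constant.

**Theorem 3.** Assume (A1), and in Problem 1 also (A2).

1. The function $\alpha$ maps $(0,\infty)$ continuously onto $(0,d)$.
2. Every rational number in $(0,d)$ is the value of $\alpha$ on some open interval. The set $\mathcal K$ is closed and nowhere dense.
3. Suppose that $r$ is constant on $W(0)$, as in Problem 2 and in Problem 1 with $\rho(k)=0$. Then $\mathcal K$ has Hausdorff dimension zero, and $\alpha$ is rational outside $\mathcal K$.

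*Proof.* 1) Continuity follows from Theorem 1 and Lemma 2. By Lemma 1,
$$Q(\pi,a)\le V(\delta_0)\sum_{x\in W(a)}\pi(x),\qquad V(\pi)\ge V(\delta_0)\max_x\pi(x).$$
So an optimal window contains any point that carries more than half of the mass.

Tilting conjugates the transition kernel by $s^x$, up to a constant. It therefore multiplies $\pi_v^\pm(x)$ by $s^x$, up to normalization. As $s\to0$, $\pi_v^-$ concentrates at the left end of its support, which is at most $-k-1$. It is then low, and $\alpha(s)\le v$. Since $v$ is arbitrary, $\alpha(s)\to0$. Likewise $\alpha(s)\to d$ as $s\to\infty$.

2) Take a compact interval on which $\alpha$ has values on both sides of a rational $v$. Within it, the closures of $\{\alpha<v\}$ and $\{\alpha>v\}$ are nonempty, and they are disjoint by Lemma 7. They cannot cover the interval, so $\alpha=v$ on an open subinterval. In particular, every interval contains a subinterval on which $\alpha$ is constant. The set $\mathcal K$ is closed by its definition.

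3) See Appendix F. ∎

The mean of $\mu_s$ can agree with $\alpha(s)$ at most once on each plateau. Hence the optimal velocity differs from the drift on a dense open set of $s$. In the setting of part 3, it differs outside a set of dimension zero.

## VI. Special Cases

The assumptions of Section II remain in force, except in item 4.

*1) Nearly Even Steps.* Suppose that $\mu$ is symmetric about $d/2$. Reflection maps distributions with $\alpha>d/2$ to distributions with $\alpha<d/2$, and it fixes $\mu$. By Lemma 7, $\alpha=d/2$ for all nearby distributions with the same support.

In the original coordinates, take an even distribution satisfying (A1) and perturb it slightly, so that the source has a nonzero drift. Every optimal estimate still stays within $k$ of the last received value throughout every silence.

*2) Bernoulli Counter.* For $\mu(1)=p=1-\mu(0)$, varying $p$ is an exponential tilt. The velocity equals $1/2$ on an interval around $p=1/2$, and it is irrational for uncountably many $p$. For those $p$, (4) shows that the increments of an optimal silence path are never eventually periodic. No finite automaton can generate them.

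*3) Fixed Number of Transmissions.* If $N_t=0$, then (A3) holds for every $s$. Theorems 1–3 then describe how to make $e$ packets last as long as possible.

*4) Uniform Steps.* Strictness in (A1) cannot be dropped. Let $\mu$ be uniform on $\{0,\dots,d\}$ with $d>4k$. Then $P\theta(x)\le\sum_y\theta(y)/(d+1)$ for all $x$. Every path with $a_0=0$ and increments in $[2k,d-2k]$ attains this bound on all its windows, and so is optimal. The velocity is therefore not unique.

## VII. Conclusion

In the dead-band problems studied here, the stationary estimate of the symmetric theory is the zero-velocity case of a dead-reckoning law. The velocity is continuous in the source statistics, but it locks onto rational values. Property S provides the comparison of beliefs that majorization provides under symmetry.

We have not shown that $\alpha(s)$ is monotone, or that the path after a fresh packet eventually coincides exactly with a digital line. Prices outside (A2) and finite storage also remain open. With finite storage, the sensor may transmit inside the band to avoid an overflow, so silence carries information about the battery too.

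## Appendix A: Standard Results

**Composition formula** [14]. For $y<y'$,
$$[P\theta,P\theta'](y,y')=\sum_{x<x'}[\theta,\theta'](x,x')\,\big(\mu(y-x)\mu(y'-x')-\mu(y'-x)\mu(y-x')\big). \tag{6}$$
The second factor is nonnegative for every log-concave kernel. Under (A1), it is positive whenever $\mu(y-x)\mu(y'-x')>0$.

**Birkhoff's theorem** [15]. A nonnegative square matrix with positive diagonal does not expand Hilbert's projective metric on positive vectors. A strictly positive matrix maps the nonzero nonnegative vectors into a set of finite diameter $\Delta$, and contracts the metric by the factor $\tanh(\Delta/4)$.

**Sublevel sets.** Let $\Omega\subset\mathbb C$ be a connected open set containing $0$ and a compact real interval $\Sigma$. Let $\mathcal F$ be a uniformly bounded family of holomorphic functions on $\Omega$, with $|f(0)|\ge1$ for all $f\in\mathcal F$. There are $m$ and $C$ such that, for all small $\varepsilon$ and all $f\in\mathcal F$, the set $\{s\in\Sigma:|f(s)|\le\varepsilon\}$ is covered by $m$ closed intervals of length $C\varepsilon^{1/m}$.

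To see this, note that the closure of $\mathcal F$ is compact by Montel's theorem and does not contain the zero function. For $f_0$ in the closure, choose a Jordan domain around $\Sigma$, with closure in $\Omega$ and with no zero of $f_0$ on its boundary. By Rouché's theorem, all nearby $f$ have the same number of zeros $z_i$ in this domain. The minimum modulus principle gives $|f(s)|\ge C^{-1}\prod_i|s-z_i|$ there. A finite cover of the closure completes the argument.

## Appendix B: Other Preliminary Lemmas

*Proof of Lemma 3.* By (6), $P$ preserves $\preceq$. Suppose $\theta\prec\theta'$, and let $y$ and $y+1$ lie in the supports of both $P\theta$ and $P\theta'$. Put
$$x=\max(\min S,\,y-d),\qquad x'=\min(\max S',\,y+1).$$
Then $x\in S$, $x'\in S'$ and $\mu(y-x)\mu(y+1-x')>0$. Each entry of the maximum is smaller than each entry of the minimum, so $x<x'$. By (3), the corresponding term of (6) is positive. This proves part 1.

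For part 2, observe that $x<y$, $x\in I'$ and $y\in I$ imply $x\in I$ and $y\in I'$. Restriction also leaves the ratio unchanged on the common support. For part 3, observe that $S\cap S''\subset S'$, and multiply the two ratios. ∎

For the next lemma, let $G$ be continuous, nondecreasing and positively homogeneous, with Property S. Fix integers $a^-<a^+$, and put
$$L=W(a^-)\setminus W(a^+),\qquad M=W(a^-)\cap W(a^+),\qquad R=W(a^+)\setminus W(a^-),$$
$$\psi=r_{a^+}-r_{a^-},\qquad D(\pi)=\langle\pi,\psi\rangle+G(\pi_{M\cup R})-G(\pi_{L\cup M}).$$
Let $z$ be either integer rounding of $(a^-+a^+)/2$. Then $\max L\le z\le\min R$. The function $\psi$ is negative on $L$, positive on $R$, nonpositive to the left of $z$, and nonnegative to the right of $z$.

**Lemma 8.** If $\pi'=g\pi$, with $g$ positive and nondecreasing on $\mathbb Z$, then $D(\pi')\ge g(z)D(\pi)$. For arbitrary $\pi\preceq\pi'$,
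$$\pi(z)D(\pi')-\pi'(z)D(\pi)\ \ge\ \sum_x[\pi,\pi'](z,x)\,\psi(x), \tag{7}$$
and every term on the right is nonnegative.

*Proof.* Write $D(\pi)=\langle\pi,\psi\rangle+H_R(\pi)-H_L(\pi)$, where
$$H_R(\pi)=G(\pi_M+\pi_R)-G(\pi_M)\ge0,\qquad H_L(\pi)=G(\pi_L+\pi_M)-G(\pi_M)\ge0 .$$
Let $\pi'=g\pi$, $g_L=g(\max L)$ and $g_R=g(\min R)$.

Monotonicity of $G$, followed by Property S for the ordered triple $\big((g_R-g)\pi_M,\ g\pi_M,\ g_R\pi_R\big)$, gives
$$H_R(\pi')\ge G(g\pi_M+g_R\pi_R)-G(g\pi_M)\ge g_RH_R(\pi).$$
The triple $\big(g_L\pi_L,\ g_L\pi_M,\ (g-g_L)\pi_M\big)$ similarly gives
$$H_L(\pi')\le G(g_L\pi_L+g\pi_M)-G(g\pi_M)\le g_LH_L(\pi).$$
Since $g_L\le g(z)\le g_R$, we obtain
$$D(\pi')-g(z)D(\pi)\ge\sum_x\big(g(x)-g(z)\big)\pi(x)\psi(x)\ge0 .$$
Multiplication by $\pi(z)$ gives (7) in this case.

For general $\pi\preceq\pi'$, convolve both with the log-concave kernel $\varepsilon^{x^2}$, and restrict them to a fixed finite interval containing their supports and both windows. The resulting functions are ordered and positive on that interval, so (7) holds for them. Let $\varepsilon\to0$. ∎

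## Appendix C: Proof of Claim 1

Property S passes to limits, and $V_0=0$ has it. Suppose that $V_n$ has it. By Lemma 3, so does $G=\beta V_n\circ P$.

Fix an ordered triple $(\lambda,\eta,\xi)$, not all zero. For $p,q\ge0$, define
$$\pi^{p,q}=p\lambda+\eta+q\xi,\qquad F_a(p,q)=\langle\pi^{p,q},r_a\rangle+G\big(\pi^{p,q}_{W(a)}\big),\qquad F=\max_aF_a .$$
Then $F(p,q)=V_{n+1}(\pi^{p,q})$. It suffices to prove that $F$ is submodular on $(0,\infty)^2$, since continuity then gives $F(1,1)+F(0,0)\le F(1,0)+F(0,1)$.

**Step 1: Each $F_a$ is submodular.** For $p'>p$ and $q'>q$, the triple $\big((p'-p)\lambda,\ \pi^{p,q},\ (q'-q)\xi\big)$ is ordered, and so is its restriction to $W(a)$. Apply Property S of $G$. The linear term does not affect the inequality.

**Step 2: The largest maximizer is monotone.** Let $a(p,q)$ be the largest maximizer, for $p,q>0$. It takes finitely many values. If $0<p'\le p$ and $q'\ge q>0$, then on pairs $x<y$,
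$$[\pi^{p,q},\pi^{p',q'}]=(p-p')[\lambda,\eta]+(pq'-p'q)[\lambda,\xi]+(q'-q)[\eta,\xi]\ge0 .$$
The two functions have the same support, so their ratio extends to a positive nondecreasing function on $\mathbb Z$. By Lemma 8, the estimate $a(p,q)$ is at least as good at $(p',q')$ as every smaller estimate. Hence $a(p',q')\ge a(p,q)$.

**Step 3: $F$ is submodular.** The function $F$ is convex and piecewise affine, with finitely many pieces. Across an edge between two pieces, its gradient jumps by a vector $(\Delta_p,\Delta_q)$ normal to the edge. The distributional derivative $\partial_p\partial_qF$ is carried by the edges, with density $\Delta_p\Delta_q/(\Delta_p^2+\Delta_q^2)^{1/2}$ with respect to length. Thus $F$ is submodular on an open rectangle exactly when no edge in that rectangle has finite, strictly negative slope.

Suppose that such an edge exists. Since $a(p,q)$ takes finitely many values, it has the same value $a$ at two distinct points of the edge. These are the upper left and lower right corners of a rectangle. By Step 2, $a(p,q)=a$ throughout the rectangle. There $F=F_a$, which is submodular by Step 1. But the edge runs along the diagonal of the rectangle, a contradiction. ∎

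## Appendix D: Proof of Lemma 4 and the Bounds on $\alpha$

*Proof of Lemma 4.* If $a\le a'$, part 1 follows from $S\le S'$, and part 2 is vacuous.

Suppose $a>a'$. Use Lemma 8 with $G=\beta V\circ P$, $a^+=a$ and $a^-=a'$. Optimality gives $D(\pi)\ge0\ge D(\pi')$, so every term on the right of (7) vanishes. We claim that
$$S\cap R=\emptyset,\qquad S'\cap L=\emptyset . \tag{8}$$

Suppose $x\in S\cap R$, and take $z=\lfloor(a+a')/2\rfloor<x$. The window $W(a')$ meets $S'$ and lies to the left of $x$. Also $x\le\max S\le\max S'$. Hence $x\in S'$.

- If $z\in S$, then (3) makes the term for $x$ in (7) positive.
- If $z\notin S$, then $z<\min S\le\min S'$. So $\pi'$ vanishes on $L$, is supported where $\psi\ge0$, and has mass on $R$. This gives $D(\pi')>0$.

Both cases are contradictions. The reflected argument, with $z=\lceil(a+a')/2\rceil$, gives the second half of (8).

By (8), the two silence sets are $M\cap S$ and $M\cap S'$. They are nonempty, and ordered because $S\le S'$. Since $M\ne\emptyset$, we have $R=(a'+k,a+k]$ and $L=[a'-k,a-k)$. These contain $j+k$ and $j-1-k$, respectively, which proves part 2. ∎

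*Proof that $0<\alpha<d$.* Suppose $\alpha=0$. By (4), the windows of a solution of Problem 3 all lie in $(-\infty,2k]$. Let $j$ be the largest integer for which some nonzero $\pi\in\mathcal M$, supported in $[j,\infty)$, has an optimal path whose windows all lie in $(-\infty,2k]$. Then $0\le j\le2k$.

Along such a path, $\theta_t(j)>0$ for all $t$, by maximality of $j$. For $t\ge2$ the window also contains $j+1$, because otherwise moving it up by one would be strictly better. Consequently $\theta_t(j+1)/\theta_t(j)$ increases by $\mu(1)/\mu(0)$ at every step.

Take a subsequence along which the normalized $P\theta_t$ and the remaining paths converge. The limit belief is supported in $[j+1,\infty)$. The limit path is optimal for it, and has its windows in $(-\infty,2k]$. This contradicts the choice of $j$. Reflection excludes $\alpha=d$. ∎

## Appendix E: Proof of Lemma 5

The increments of a digital line lie in $\{0,\dots,d\}$. So the position of the walk relative to the line can stay fixed at every step. It can rise by one when the increment is less than $d$, and fall by one when the increment is positive.

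Any $N$ consecutive increments sum to within $1$ of $Nv$. For slopes in a compact subset of $(0,d)$, we can therefore fix $N$ such that every block of $N$ steps allows at least $w$ rises and at least $w$ falls. Within such a block, the walk can pass between any two relative positions in $W(0)$ without leaving the interval between them.

In relative coordinates, the belief updates are $w\times w$ matrices with positive diagonals. By the preceding observation, every product over a block is strictly positive. There are finitely many such products, and they are continuous in $\mu$. Birkhoff's theorem gives convergence, continuity and part 1. Part 2 follows from Lemma 3 by passing to the limit.

For part 3, put $B_n(y)=[\theta^b_n,\theta^{b'}_n](y,y+1)$. If $b_n-k\le y\le b_n+k-1$, then $y\in W(b_n)$ and $y+1\in W(b'_n)$. For such $y$, formula (6) gives
$$B_{n-1}(x)>0\ \text{ and }\ \mu(y-x)>0\quad\Longrightarrow\quad B_n(y)>0 .$$
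Choose $n\le t-N$ with $b_n'=b_n+1$. Then $B_n(b_n-k)>0$. By the first two paragraphs, positivity spreads to all of $[b_t-k,b_t+k-1]$ by time $t$. Thus the ratio is strictly increasing on the common support. ∎

## Appendix F: Proof of Part 3 of Theorem 3

Scale $r$ to equal $1$ on $W(0)$. Fix a compact interval $\Sigma\subset(0,\infty)$. Then $\alpha(\Sigma)$ is a compact subset of $(0,d)$. For $v\in\alpha(\Sigma)$, define
$$h_v(x;s)=\sum_{t\ge0}\beta^t\,\mathbb P_s\big(x+X_j\in W(\lfloor vj\rfloor)\text{ for }1\le j\le t\big),$$
where the steps have distribution $\mu_s$. Let $R_v$ be the ratio $\pi_v^+(k)/\pi_v^+(-k-1)$ at $s=1$. At a general $s$, this ratio is $R_vs^w$. Put
$$f_v(s)=R_v\,s^w\,h_v(k;s)-h_v(-k-1;s).$$

**Step 1: An irrational velocity forces a tie.** Suppose that $v=\alpha(s)$ is irrational. The lines $\lfloor vt\rfloor$ and $\lceil vt\rceil-1$ differ only at $t=0$. By Theorem 2, both are optimal from time $0$ onward for the same predicted belief $\pi=\pi_v^+=\pi_v^-$. Their values are the sums of $\pi(x)h_v(x;s)$ over $W(0)$ and over $W(-1)$. Equating them gives
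$$f_{\alpha(s)}(s)=0. \tag{9}$$

**Step 2: Analytic estimates.** Take $N$ as in Appendix E. For $0\le s\le\max\Sigma$, the probability of staying in the windows for $N$ steps is less than one, from every starting point. For $s>0$, this holds because $N\ge w$. For $s=0$, the walk is constant while the window advances by at least $w$.

The finitely many $N$-step matrices are rational functions of $s$, with no poles on this segment. Their absolute row sums are therefore at most some $\kappa<1$ on a connected complex neighborhood $\Omega$ of $[0,\max\Sigma]$. We take $\Omega$ bounded, with closure free of poles.

It follows that the $f_v$ are holomorphic and uniformly bounded on $\Omega$, and that $f_v(0)\le-1$. Together with Lemma 5, it also follows that
$$\sup_\Omega|f_v-f_{v'}|\le C\kappa^n\quad\text{if }\lfloor vt\rfloor=\lfloor v't\rfloor\text{ for all }|t|\le n. \tag{10}$$

**Step 3: Covering.** The pattern $(\lfloor vt\rfloor)_{|t|\le n}$ changes only at fractions with denominator at most $n$. So there are $O(n^2)$ patterns. Choose one slope in $\alpha(\Sigma)$ for each pattern that occurs.

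By (9) and (10), every $s\in\Sigma$ with irrational velocity satisfies $|f_v(s)|\le C\kappa^n$ for one of these slopes. By Appendix A, all such $s$ lie in $O(n^2)$ closed intervals of length $C\kappa^{n/m}$. The same intervals cover the closure of this set. Since $n^2\kappa^{n\varepsilon/m}\to0$ for every $\varepsilon>0$, the closure has Hausdorff dimension zero.

By the intermediate value theorem, every point of $\mathcal K$ in the interior of $\Sigma$ lies in that closure. Countably many choices of $\Sigma$ cover $(0,\infty)$, so $\mathcal K$ has dimension zero. Finally, a set of dimension zero contains no interval, so no plateau has an irrational value. ∎

## References

[1] A. Nayyar, T. Başar, D. Teneketzis and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, 2013; arXiv:1205.6018.

[2] B. Hajek, K. Mitzel and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, 2008.

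[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

[4] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," arXiv:1505.04829.

[5] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980.

[6] P. Talli et al., "Pragmatic communication for remote control of finite-state Markov processes," arXiv:2405.10672.

[7] S. Aggarwal, D. Maity and T. Başar, "The silence that speaks: Neural estimation via communication gaps," arXiv:2512.01056.

[8] M. Rabi, J. Wu, V. Singh and K. H. Johansson, "Estimating a scalar log-concave random variable, using a silence set based probabilistic sampling," 2023.

[9] T. Bousch and J. Mairesse, "Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture," *J. Amer. Math. Soc.*, 2002.

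[10] K. G. Hare, I. D. Morris, N. Sidorov and J. Theys, "An explicit counterexample to the Lagarias–Wang finiteness conjecture," *Adv. Math.*, 2011.

[11] I. D. Morris and N. Sidorov, "On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices," arXiv:1107.3506.

[12] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010.

[13] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Oper. Res.*, 1987.

[14] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[15] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, 1957.
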